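# Quantiles from averaged signs on manifolds: Lie groups, the seven-sphere and the rigidity of the stereographic construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Euclidean spatial quantiles invert a rank function that is linear in the distribution. So do their stereographic versions on the hypersphere, once a pole is fixed. We classify concepts of this type on connected topological manifolds of dimension $k\ge2$. The rank is the average of a fixed kernel, which is continuous off the diagonal and takes values in the unit ball of $\mathbb R^k$. We require that the rank be one-to-one for positive densities, and that the quantiles of distributions concentrating at a point converge to that point. No smoothness, metric or equivariance is assumed. If the median minimizes an expected continuous loss, then this loss is, up to normalization, locally the geodesic distance of a product of a Euclidean space, compact Lie groups and round seven-spheres. All such products occur. If, in addition, all quantiles of one positive density exist, then the concept is Chaudhuri's, read in a global chart. An open subset of a compact Riemannian manifold carries a concept that has all these properties, and agrees with Riemannian signs at small scales, only if the manifold is conformal to a round sphere. The concept is then the stereographic one of Konen and Paindaveine. Without the loss and existence requirements, we construct such quantiles near any point of any Riemannian manifold.

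*MSC2020 subject classifications.* Primary 62R30, 62G99; secondary 53C24, 62E10.

*Key words and phrases.* Absolute parallelism, directional statistics, elicitability, Fréchet medians, multivariate quantiles, spatial ranks.

## 1. Introduction

Quantiles can be extended beyond the real line in many inequivalent ways. One of the most widely used extensions is due to Chaudhuri (1996). For a probability measure $P$ with a density on $\mathbb R^k$ and a vector $u$ in the open unit ball, the *spatial $u$-quantile* solves $R_P(x)=u$, where

$$R_P(x)=\int S(x,y)\,dP(y)\qquad\text{and}\qquad S(x,y)=\frac{x-y}{\|x-y\|}.\tag{1.1}$$

Like a univariate distribution function, the rank function $R_P$ is linear in $P$, so that it is estimated by a sample mean. This sets it apart from the transport-based ranks of Hallin et al. (2021). It is a homeomorphism onto the ball, and it characterizes $P$ (Koltchinskii (1997)). Its zero, the spatial median, minimizes an expected loss.

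On a manifold, the directions from which different points see an observation lie in different tangent spaces, and it is unclear what should replace (1.1). For the unit sphere $\mathcal S^k\subset\mathbb R^{k+1}$, Konen and Paindaveine (2023) proposed the kernel

$$S_m(x,y)=\frac{\pi_m(x)-\pi_m(y)}{\|\pi_m(x)-\pi_m(y)\|},\qquad \pi_m(x)=\frac{x-\langle m,x\rangle m}{1+\langle m,x\rangle},\tag{1.2}$$

where $\pi_m$ is the stereographic projection from $-m$. They took for $m$ a Fréchet median, and showed that the main Euclidean properties survive. They also noted that there is some freedom in the choice of the projection. Three questions follow. Can a projection be avoided by working with geodesics? Is the stereographic projection merely a convenient choice? Which other manifolds admit a comparable theory?

We answer these questions for ranks of the form $\int S(x,y)\,dP(y)$. The kernel $S$ does not depend on $P$, takes values in the unit ball, and is continuous off the diagonal. We call it a *quantile kernel* if ranks are one-to-one for positive densities, and if the quantiles of distributions concentrating at a point converge to that point. In dimension $k\geq 2$, we prove the following.

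(a) If the median of a quantile kernel minimizes an expected continuous loss, then the sample space, a priori only a topological manifold, acquires a smooth Riemannian metric. This metric is locally a product of flat space, compact Lie groups and round seven-spheres (Theorem 3.1). In particular, an open subset of $\mathcal S^k$ can carry a quantile kernel with arc length as median loss only for $k=3$ and $k=7$. We give such kernels explicitly.

(b) If all quantiles of one positive density also exist, then the kernel is (1.1) in some global chart (Theorem 4.1).

(c) Suppose further that the sample space is open in a compact Riemannian manifold, and that the kernel agrees with Riemannian signs at small scales. Then the manifold is conformal to $\mathcal S^k$ and the kernel is (1.2) (Theorem 6.1).

(d) If neither a loss nor the existence of all quantiles is required, then curvature is no local obstruction. Near any point of a Riemannian manifold, each smooth orthonormal frame determines a quantile kernel, whose ranks characterize compactly supported distributions (Theorem 5.1).

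The relation between losses and estimating equations is the subject of elicitation theory; see Osband (1985), Gneiting (2011) and Fissler and Ziegel (2016). Our Lemma S.2.1 is a derivative-free form of Osband's principle. On the line, the losses for the median are known to be essentially of the form $|\phi(x)-\phi(y)|$ (Thomson (1979), Gneiting (2011)). There the functional is given and the loss is sought, whereas here the functional and the geometry are unknown as well. The spaces in (a) were discovered by Cartan and Schouten (1926) in their study of absolute parallelisms. We use their classification, together with a regularity theorem of Lebedeva and Nepechiy (2023). Our contribution is to derive the hypotheses of these theorems from statistical requirements.

Other approaches to non-Euclidean data use the boundary at infinity of a Hadamard space (Shin and Oh (2026), Jiang, Chang and Mostajeran (2026)), optimal transport (Hallin, Liu and Verdebout (2024)) or metric half-spaces (Dai and Lopez-Pintado (2023)). They are not defined by inverting a linear rank, and our results do not restrict them. For metric half-space depth, a rigidity theorem that singles out the space forms appears in the preprint arXiv:2612.28949.

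Section 2 defines and characterizes quantile kernels. Sections 3 and 4 contain the local and global classifications. Section 5 treats kernels that are compatible with a given Riemannian metric, and Section 6 returns to the sphere. Section 7 discusses the scope of the results. Proofs are collected in the Supplementary Material that follows.

Throughout, $\Omega$ is a connected, second countable, Hausdorff manifold without boundary, of dimension $k\ge2$. We write $\mathcal B$ for the open unit ball of $\mathbb R^k$ and $e_1,\dots,e_k$ for the canonical basis. The geodesic distance of a Riemannian metric $g$ is $d_g$. An *orthonormal frame* is a family $\theta$ of linear isometries $\theta_x:T_x\Omega\to\mathbb R^k$. For $a\in\mathbb R^k$, it defines the vector field $X_a(x)=\theta_x^{-1}a$. It is a *Killing frame* if it is smooth and the flow of every $X_a$ preserves $g$. For a smooth frame, this is equivalent to $\theta_\gamma\dot\gamma$ being constant along every geodesic $\gamma$.

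## 2. Quantile kernels

Fix a nonatomic Borel probability measure $\nu$ with full support on $\Omega$. Let $\mathcal P$ be the collection of probability measures with a positive continuous density with respect to $\nu$.

A *kernel* is a map $S:\Omega\times\Omega\to\overline{\mathcal B}$ that is continuous off the diagonal and vanishes on it. Its rank function is $R_P(x)=\int S(x,y)\,dP(y)$, which is continuous for $P\in\mathcal P$ by dominated convergence. A solution of $R_P(x)=u$ is a *$u$-quantile* of $P$, and a $0$-quantile is a *median*.

**Definition 2.1.** A kernel is a *quantile kernel* if the following two conditions hold.

**(U)** For any $P\in\mathcal P$, the map $R_P$ is one-to-one.

**(D)** If $P_\ell\in\mathcal P$ converges weakly to a Dirac measure $\delta_y$ and $u_\ell\to u\in\mathcal B$, then $P_\ell$ has a $u_\ell$-quantile for $\ell$ large, and this quantile converges to $y$.

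Condition (U) is uniqueness of quantiles. Condition (D) says that all quantiles of a constant are equal to that constant. It excludes smoothed signs such as $(x-y)/(1+\|x-y\|^2)^{1/2}$. Together, these conditions amount to an inequality on triples of points.

**Theorem 2.1.** *A kernel $S$ is a quantile kernel if and only if, for all distinct $x,y,z\in\Omega$,*

$$\|S(x,z)\|=1,\qquad S(z,x)=-S(x,z),\qquad \langle S(x,z),\,S(x,y)-S(z,y)\rangle\ge0.\tag{2.1}$$

*In that case, $R_P$ is a homeomorphism from $\Omega$ onto an open subset of $\mathcal B$ for any $P\in\mathcal P$.*

If $S(x,y)$ is read as the direction from $y$ to $x$, then the inequality says that two angles of a triangle sum to at most $\pi$. The theorem shows that Definition 2.1 does not depend on $\nu$, and that it passes to connected open subsets.

Spatial quantiles have two further properties, which we will impose one at a time.

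**Definition 2.2.** For a quantile kernel, consider the following conditions.

**(M)** There is a continuous *loss* $\rho:\Omega\times\Omega\to\mathbb R$ such that, if $x$ is the median of $P\in\mathcal P$ and $z\ne x$, then
$$\int\{\rho(z,y)-\rho(x,y)\}\,dP(y)>0$$
whenever the integrand is $P$-integrable.

**(E)** At least one $P\in\mathcal P$ has a $u$-quantile for every $u\in\mathcal B$.

Condition (M) concerns the median only, and the loss need not be symmetric or differentiable. Subtracting $\rho(y,y)$ from $\rho(x,y)$ does not affect (M). We therefore always normalize the loss so that it vanishes on the diagonal.

## 3. Medians that minimize a loss

### 3.1. The local classification

A *Cartan–Schouten space* is a finite Riemannian product whose factors are Euclidean spaces, simply connected compact simple Lie groups with bi-invariant metrics, or round seven-spheres of arbitrary radii. The following is our main result.

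**Theorem 3.1.** *(i) Let $S$ be a quantile kernel on the topological manifold $\Omega$, satisfying* (M) *with loss $\rho$. Then $\Omega$ admits a smooth structure, a smooth Riemannian metric $g$ and a Killing frame $\theta$ such that, for $x\neq y$ with $(x,y)$ in a neighborhood of the diagonal,*

$$\rho(x,y)=d_g(x,y),\qquad S(x,y)=\theta_x\nabla_xd_g(x,y).\tag{3.1}$$

*Moreover, $(\Omega,g)$ is locally isometric to a Cartan–Schouten space.*

*(ii) Conversely, every Cartan–Schouten space of dimension $k\ge2$ has a Killing frame. On its sufficiently small geodesic balls, (3.1) defines a quantile kernel satisfying* (M).

On a given Riemannian manifold, the natural loss is the geodesic distance, whose expectation is minimized by the Fréchet median.

**Corollary 3.1.** *If a connected open subset of a Riemannian manifold of dimension $k\ge 2$ carries a quantile kernel satisfying* (M) *with the geodesic distance as loss, then it is locally isometric to a Cartan–Schouten space.*

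Cartan–Schouten spaces have nonnegative sectional curvature. Products and groups of rank at least two contain flat planes, so the only positively curved ones are the round spheres of dimensions three and seven. The corollary thus excludes every nonempty open subset, however small, of the following spaces:

- $\mathcal S^k$ for $k\ge2$, $k\notin\{3,7\}$;
- complex projective spaces, which are Kendall's planar shape spaces;
- hyperbolic spaces;
- positive definite matrices of order at least two, with the affine-invariant metric.

There is no conflict with (1.2). The median for $S_m$ agrees with the Fréchet median when the latter is $m$, which is why Konen and Paindaveine (2023) adapt the pole to the distribution. Corollary 3.1 shows that, for $k\notin\{3,7\}$, no single quantile kernel could have done this for all distributions.

### 3.2. The two exceptional spheres

Identify $\mathcal S^3$ with the unit quaternions and $\mathcal S^7$ with the unit octonions. In both cases, identify the imaginary elements with $\mathbb R^k$.

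**Theorem 3.2.** *Let $k\in\{3,7\}$, and let $\Omega\subset\mathcal S^k$ be open, connected and free of antipodal pairs. Then*

$$S(x,y)=\frac{\operatorname{Im}(x\bar y)}{\|\operatorname{Im}(x\bar y)\|}\tag{3.2}$$

*is a quantile kernel on $\Omega$ if and only if $\Omega$ has geodesic diameter at most $\pi/2$. In that case,* (M) *holds with arc length as loss, and $R_P$ characterizes $P$ among all probability measures on $\Omega$.*

For $k=3$, the vector (3.2) is the oriented axis of the rotation that carries $y$ to $x$. The rank of an orientation is then the average axis about which the observations must be turned to reach it, and no pole has to be estimated. The theorem applies, for instance, to the set of rotations within angle $\pi/2$ of a given one.

This kernel is not (1.1) in disguise. For (1.1), the three signs of a triangle are linearly dependent. For the quaternions $1$, $e^{t\mathbf i}$ and $e^{t\mathbf j}$, with $t>0$ small, they are independent.

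### 3.3. Nonlinear labelings

One might hope to avoid Corollary 3.1 by labeling tangent vectors nonlinearly. This fails if the labeling preserves the order $\|u\|$ and is differentiable at $u=0$.

**Theorem 3.3.** *Let $\Omega$ be a strongly convex geodesic ball in a Riemannian manifold, on which $d_g$ is smooth off the diagonal. For each $x\in\Omega$, let $V_x:\mathcal B\to T_x\Omega$ be differentiable at $0$, with $\|V_x(u)\|=\|u\|$ for all $u$. Assume that, for any $P\in\mathcal P$ and $u\in\mathcal B$, the equation*
$$\int\nabla_xd_g(x,y)\,dP(y)=V_x(u)$$
*has at most one solution $x\in\Omega$. Then $\Omega$ is locally isometric to a Cartan–Schouten space.*

This covers the labeling by parallel transport from a fixed reference point.

## 4. Existence of all quantiles

The curved examples above do not satisfy (E). Indeed, that condition leaves a single possibility.

**Theorem 4.1.** *A kernel $S$ on $\Omega$ is a quantile kernel satisfying* (M) *and* (E) *if and only if there is a homeomorphism $\phi:\Omega\to\mathbb R^k$ such that*

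$$S(x,y)=\frac{\phi(x)-\phi(y)}{\|\phi(x)-\phi(y)\|}\qquad\text{for all }x\ne y.\tag{4.1}$$

*For any loss $\rho$ in* (M), *one can choose $\phi$ so that $\rho(x,y)=\|\phi(x)-\phi(y)\|$.*

The linear structure of the sample space is thus a conclusion. It also follows that every $u$-quantile minimizes an expected loss, namely $\|\phi(x)-\phi(y)\|-\|\phi(y)\|-\langle u,\phi(x)\rangle$, although this was assumed only for $u=0$.

## 5. Isotropic kernels and rhumb lines

Let now $\Omega$ be a connected open subset of a smooth Riemannian manifold $(M,g)$. An arbitrary chart in (4.1) ignores $g$. A natural compatibility requirement is that very concentrated data be ranked as they would be in a tangent space.

**Definition 5.1.** A kernel $S$ is *isotropic* if there is a smooth orthonormal frame $\theta$ on $\Omega$ such that, for any $p\in\Omega$,
$$S(x,y)-\theta_x\nabla_xd_g(x,y)\to0\qquad\text{as }x,y\to p,\ x\ne y.$$

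For a unit vector $a$, we call an integral curve of $X_a$ a *rhumb line with bearing $a$*. Two distinct nearby points are joined by a unique short rhumb line.

**Theorem 5.1.** *Let $\theta$ be a smooth orthonormal frame on $\Omega$.*

*(i) If $S$ is an isotropic quantile kernel with frame $\theta$, and $\gamma$ is a rhumb line with bearing $a$, then $S(\gamma(t),\gamma(s))=a$ for all $s<t$.*

*(ii) Every $p\in\Omega$ has a connected open neighborhood $V$ on which the bearing of the short rhumb line from $y$ to $x$ is an isotropic quantile kernel with frame $\theta$.*

*(iii) One can choose $V$ so that the resulting rank function on $V$ characterizes $P$ among probability measures with compact support in $V$.*

Locally, isotropic quantile kernels are therefore in one-to-one correspondence with smooth orthonormal frames. A reference point $m$ singles out one frame, up to a fixed orthogonal transformation, by parallel transport along the geodesics from $m$. Its rhumb lines through $m$ are geodesics. Hence $m$ is the median of every nonatomic distribution on $V$ that has Fréchet median $m$. This gives a local counterpart of (1.2) on any Riemannian manifold.

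## 6. Rigidity of the stereographic construction

We identify $T_m\mathcal S^k$ isometrically with $\mathbb R^k$. Since $\pi_m$ is a conformal diffeomorphism onto $\mathbb R^k$, the kernel $S_m$ is an isotropic quantile kernel satisfying (M) and (E). Compact manifolds carry no other, even if one may discard an arbitrary closed set, such as a cut locus.

**Theorem 6.1.** *Let $(M,g)$ be a compact connected Riemannian manifold without boundary, of dimension $k\ge2$. Let $S$ be an isotropic quantile kernel satisfying* (M) *and* (E) *on a connected open set $\Omega\subset M$. Then there are $m\in\mathcal S^k$ and a conformal diffeomorphism $F:M\to\mathcal S^k$ such that*
$$F(\Omega)=\mathcal S^k\setminus\{-m\}\qquad\text{and}\qquad S(x,y)=S_m(F(x),F(y)).$$
*If $M=\mathcal S^k$, then $\Omega=\mathcal S^k\setminus\{-m\}$ and $S=OS_m$ for some $m$ and some $k\times k$ orthogonal matrix $O$.*

On the sphere, conditions (M) and (E) can both be replaced with equivariance.

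**Theorem 6.2.** *Let $k\ge2$, and let $S$ be an isotropic quantile kernel on $\mathcal S^k\setminus\{-m\}$ with values in $T_m\mathcal S^k$. Assume that $S(Ox,Oy)=OS(x,y)$ for every orthogonal transformation $O$ of $\mathbb R^{k+1}$ fixing $m$. Then $S=S_m$ or $S=-S_m$.*

## 7. Final comments

Within the class studied here, the three questions of the Introduction have definite answers. Arc length can serve as the median loss only on $\mathcal S^3$ and $\mathcal S^7$, and then not all quantiles exist. The stereographic projection is forced by isotropy together with either (M)–(E) or equivariance. Under isotropy, (M) and (E), the construction extends to no compact manifold that is not conformally a sphere.

Two restrictions matter when reading these statements. First, except in Theorem 3.3, ranks are linear in $P$ and take values in a Euclidean ball. Second, a kernel must satisfy our conditions for all $P\in\mathcal P$. This holds for (1.2) with any fixed $m$, and it is what allows several distributions to be compared on a common scale. Our theorems do not cover a scheme that selects its kernel from $P$ and requires uniqueness only for that $P$.

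Kernels such as (3.2) give quantiles for rotation data that involve no estimated reference point. Their sampling theory remains to be developed.

## Supplementary Material: proofs

### S.1. Proof for Section 2

**Lemma S.1.1.** *Let $A\subset\Omega$ be finite. Let $F:\Omega\setminus A\to\mathbb R^N$ be continuous, and bounded near $A$. Then*
$$C_F=\Big\{\int F\,dP:\ P\in\mathcal P,\ F\text{ is }P\text{-integrable}\Big\}$$
*is convex, and its closure contains $F(\Omega\setminus A)$.*

*Proof.* Convexity is clear. Choose a continuous function $G\ge\|F\|$ on $\Omega$, and let $P_0\in\mathcal P$ have density proportional to $(1+G)^{-1}$. Then $F$ is $P_0$-integrable. For $y\notin A$, let $Q_\varepsilon$ have continuous densities whose compact supports shrink to $y$. The measure $\varepsilon P_0+(1-\varepsilon)Q_\varepsilon$ belongs to $\mathcal P$, and the integral of $F$ against it tends to $F(y)$ as $\varepsilon\to0$. ∎

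**Proof of Theorem 2.1.** Suppose that $S$ has unit norm off the diagonal. Take a closed coordinate ball $\overline W$ with center $y$ and radius $r$. The maps
$$H_t(v)=S\big(y+(1-t)rv,\ y-trv\big),\qquad t\in[0,1],$$
form a homotopy of maps $\mathcal S^{k-1}\to\mathcal S^{k-1}$. If their common degree is nonzero, then $H_0$ and $H_1$ are onto, that is,

$$S(\cdot,y)\text{ and }S(y,\cdot)\text{ map }\partial W\text{ onto }\mathcal S^{k-1}.\tag{S.1}$$

Note also that, if $P_\ell\to\delta_y$ weakly, then $R_{P_\ell}\to S(\cdot,y)$ uniformly on $\partial W$.

*Necessity.* Let $x\ne y$, and let $P_\ell\to\delta_y$ with $P_\ell\in\mathcal P$. Then $u_\ell=R_{P_\ell}(x)\to S(x,y)$. If this limit were in $\mathcal B$, then (U) and (D) would give $x=y$. Thus $S$ has unit norm off the diagonal.

By (D), $R_{P_\ell}$ has a zero in $W$ for $\ell$ large. Being continuous and one-to-one, it has Brouwer degree $\pm1$ on $W$ at $0$. Hence $H_0$ has degree $\pm1$, and (S.1) holds for every coordinate ball.

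Fix $x\ne z$ and put $F=S(x,\cdot)-S(z,\cdot)$. By (U), $0\notin C_F$. Separation and Lemma S.1.1 give a unit vector $a$ with
$$\langle a,S(x,y)-S(z,y)\rangle\ge0\qquad\text{for all }y\notin\{x,z\}.$$
By (S.1), we may let $y\to x$ with $S(x,y)=-a$. This gives $\langle a,S(z,x)\rangle\le-1$, so $S(z,x)=-a$. Letting $y\to z$ with $S(z,y)=a$ similarly gives $S(x,z)=a$. This proves (2.1).

*Sufficiency.* Under (2.1), the map $H_{1/2}$ is odd. Its degree is odd by Borsuk's theorem, so (S.1) holds.

Let $a=S(x,z)$. The function $y\mapsto\langle a,S(x,y)-S(z,y)\rangle$ is nonnegative and continuous off $\{x,z\}$. It tends to $2$ as $y\to x$ with $S(x,y)=a$, so it is positive on a nonempty open set. Therefore $\langle a,R_P(x)-R_P(z)\rangle>0$ for $P\in\mathcal P$, which gives (U).

In the setting of (D), we have $\|R_{P_\ell}-u_\ell-S(\cdot,y)\|<1$ on $\partial W$ for $\ell$ large. Thus $R_{P_\ell}-u_\ell$ has nonzero degree and vanishes somewhere in $W$. Since $W$ is arbitrarily small, (D) follows. The last claim of the theorem follows from invariance of domain. ∎

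From now on, we use (S.1) freely for quantile kernels.

### S.2. Proofs for Section 3

**Lemma S.2.1.** *Let $S$ be a quantile kernel satisfying* (M). *Then $\rho$ is a metric. Moreover, with $L(z,x)=\rho(z,x)S(z,x)$,*

$$\langle L(z,x),S(x,y)\rangle\le\rho(z,y)-\rho(x,y)\le\langle L(z,x),S(z,y)\rangle\qquad\text{for all }x,y,z.\tag{S.2}$$

*Proof.* Fix $x\ne z$ and put $F(y)=(S(x,y),\rho(z,y)-\rho(x,y))$. By (M), the convex set $C_F$ is disjoint from $\{0\}\times(-\infty,0]$. Separation gives a nonzero pair $(b,\lambda)$, with $\lambda\ge0$, such that
$$\langle b,S(x,y)\rangle+\lambda\{\rho(z,y)-\rho(x,y)\}\ge0\qquad\text{for all }y\ne x.$$
Property (S.1) excludes $\lambda=0$. With $h=-b/\lambda$, we thus have
$$\rho(z,y)-\rho(x,y)\ge\langle h,S(x,y)\rangle\qquad\text{for all }y\ne x.$$
First take $y=z$. Then let $y\to x$ along points where $\langle h,S(x,y)\rangle=\|h\|$. The two resulting bounds combine to give
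$$\rho(x,z)\le\langle h,S(z,x)\rangle\le\|h\|\le\rho(z,x).$$
Since $x$ and $z$ can be interchanged, all these inequalities are equalities. Hence $\rho$ is symmetric and nonnegative, and $h=L(z,x)$.

This proves the first inequality in (S.2), the cases $y=x$ and $z=x$ being trivial. The second follows by interchanging $x$ and $z$. The triangle inequality follows from (S.2), since $\|L(z,x)\|=\rho(z,x)$.

Finally, if $\rho(x,z)=0$ with $x\ne z$, then $\rho(x,\cdot)=\rho(z,\cdot)$. The convex set $C_{S(x,\cdot)}$ contains $0$, because its closure contains the unit sphere. So $x$ is the median of some $P\in\mathcal P$, which contradicts (M). ∎

We rely on two known results.

**Theorem A** (Lebedeva and Nepechiy (2023)). *Let $g$ be a continuous Riemannian metric on a connected $C^1$ manifold. Assume that any point can be mapped to any other by a $d_g$-isometry between open neighborhoods. Then the manifold, with the distance $d_g$, is isometric to a smooth Riemannian manifold.*

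**Theorem B** (Cartan and Schouten (1926)). *A Riemannian manifold with a Killing frame is locally symmetric. If it is complete and simply connected, then it is a Cartan–Schouten space.*

For proofs of Theorem B, see D'Atri and Nickerson (1968), Wolf (1972), or Proposition 2.2 and Theorems 2.1–2.2 in Agricola and Friedrich (2010). The last reference uses the equivalent language of flat metric connections with antisymmetric torsion.

**Lemma S.2.2.** *Let $\theta$ be an orthonormal frame, not assumed continuous, on a smooth Riemannian manifold. Suppose that*

$$\theta_x\nabla_xd_g(x,y)=-\theta_y\nabla_yd_g(x,y)\tag{S.3}$$

*for $x\ne y$ with $(x,y)$ near the diagonal. Then $\theta$ is a Killing frame, and the manifold is locally isometric to a Cartan–Schouten space.*

*Proof.* Given $p$, choose nearby points $y_1,\dots,y_k$ such that the vectors $\nabla_xd_g(x,y_i)$ form a basis for $x$ near $p$. For $y=y_i$, the right-hand side of (S.3) is smooth in $x$. Hence $\theta$ is smooth. Identity (S.3) says that $\theta_\gamma\dot\gamma$ takes the same value at both ends of any short geodesic $\gamma$, so $\theta$ is a Killing frame.

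By Theorem B, a small ball around $p$ is isometric to a ball in a complete simply connected symmetric space $N$. On a simply connected analytic Riemannian manifold, Killing fields on a connected open set extend globally (Nomizu (1960)). The extensions of $X_{e_1},\dots,X_{e_k}$ remain orthonormal by analyticity. Theorem B now applies to $N$. ∎

**Proof of Theorem 3.1(i).** *Step 1: a $C^1$ structure and a continuous Riemannian metric.* Fix $p$, and choose $y_1,\dots,y_k$ with $S(p,y_i)=e_i$. By (S.1), these points can be taken arbitrarily close to $p$. Let $\Phi(x)=(\rho(x,y_i))_{i\le k}$, and let $A(x)$ be the matrix with rows $S(x,y_i)$, so that $A(p)=I$. By (S.2),

$$\|\Phi(z)-\Phi(x)-A(x)L(z,x)\|\le\|A(z)-A(x)\|_{\mathrm F}\,\rho(z,x),\tag{S.4}$$

where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. On a small open neighborhood $V$ of $p$ that avoids the $y_i$, the matrix $A$ is invertible and

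$$\tfrac12\rho(z,x)\le\|\Phi(z)-\Phi(x)\|\le2\rho(z,x).\tag{S.5}$$

By invariance of domain, $\Phi$ is a chart on $V$. We work in this chart and put $\theta_x=A(x)^{-1}$. By (S.4) and (S.5),
$$L(z,x)=\theta_x(z-x)+o(\|z-x\|)\qquad\text{as }z\to x.$$
By (S.2), for any $y\in\Omega$, the function $\rho(\cdot,y)$ is then $C^1$ on $V\setminus\{y\}$, with differential

$$v\mapsto\langle S(x,y),\theta_xv\rangle.\tag{S.6}$$

The coordinates of any other chart of this type are such functions, so these charts form a $C^1$ atlas. The map $\theta_x$ is the differential of $L(\cdot,x)$ at $x$, hence is defined independently of the chart. Thus $g_x(v,w)=\langle\theta_xv,\theta_xw\rangle$ is a continuous Riemannian metric on $\Omega$. By (S.6) and symmetry, $\rho$ is jointly $C^1$ off the diagonal.

*Step 2: $\rho=d_g$ near the diagonal.* By (S.6), the gradient of $\rho(\cdot,y)$ has unit length off $y$. Integrating along a curve from $y$ to $x$, starting at its last visit to $y$, gives $\rho\le d_g$.

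Conversely, let $x\ne y$ be close to $p$. By Peano's theorem, there is a maximal solution in $V\setminus\{y\}$ of
$$\dot c=-\theta_c^{-1}S(c,y),\qquad c(0)=x.$$
It has unit speed and satisfies $\rho(c(t),y)=\rho(x,y)-t$. By (S.5), it stays in a compact subset of $V$ for $t\ge0$. It is therefore defined for $0\le t<\rho(x,y)$ and converges to $y$. Hence $d_g(x,y)\le\rho(x,y)$.

*Step 3: local homogeneity.* Fix $a\in\mathbb R^k$, and let $x(t)$ and $y(t)$ be two integral curves of the continuous field $X_a$. Whenever $x(t)\ne y(t)$, (S.6) gives
$$\frac{d}{dt}\rho(x(t),y(t))=\langle S(x(t),y(t)),a\rangle+\langle S(y(t),x(t)),a\rangle=0.$$
A continuous function on an interval that is locally constant wherever it is nonzero must be constant. Thus integral curves of $X_a$ are unique, and the flow preserves $\rho$.

For small $a$, the time-one map $\psi_a$ is defined near $p$. It preserves $d_g$ by Step 2, and it is open by invariance of domain. The map $a\mapsto\psi_a(p)$ is continuous, by uniqueness and the Arzelà–Ascoli theorem. Since $\theta_p=I$, it equals $p+a+o(\|a\|)$ in the chart. By Brouwer degree, its image contains a neighborhood of $p$. The orbits under local isometries are therefore open. As $\Omega$ is connected, there is only one orbit.

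*Step 4: smoothness.* Theorem A provides a smooth structure and a smooth metric $\tilde g$ on $\Omega$ with $d_{\tilde g}=d_g$. Take the $y_i$ in Step 1 close enough to $p$. By Step 2, the components of $\Phi$ then coincide near $p$ with the smooth functions $d_{\tilde g}(\cdot,y_i)$. By (S.5), the differential of $\Phi$ is invertible. So the smooth structure is compatible with the $C^1$ structure of Step 1. Moreover $\tilde g=g$, since the distance determines the speed of $C^1$ curves.

Step 2 and (S.6) now give (3.1). The antisymmetry of $S$ becomes (S.3), and Lemma S.2.2 completes the proof. ∎

**Proof of Theorem 3.1(ii).** Killing frames are given by constant fields on Euclidean spaces and by right-invariant fields on groups. On $\mathcal S^7$, one uses the fields $x\mapsto ax$, with $a$ an imaginary octonion. These frames can be rescaled and combined on products.

Take a ball that is strongly convex, on which each $d_g(\cdot,y)$ is convex, and on which $d_g$ is smooth off the diagonal. Let $\gamma:[0,l]\to\Omega$ be the unit-speed minimizing geodesic from $z$ to $x$. Since $\theta_\gamma\dot\gamma$ is constant, it equals both $S(x,z)$ and $-S(z,x)$. For $y\notin\{x,z\}$, the function $f(t)=d_g(\gamma(t),y)$ is convex, so

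$$\langle S(x,z),S(x,y)-S(z,y)\rangle=f'(l)-f'(0)\ge0.\tag{S.7}$$

Thus (2.1) holds. Convexity also gives
$$d_g(x,y)-d_g(z,y)\ge lf'(0)=l\langle S(x,z),S(z,y)\rangle,$$
with strict inequality for $y$ near $\gamma(l/2)$. Integrating against any $P\in\mathcal P$ with median $z$ proves (M). ∎

**Proof of Corollary 3.1.** The metric provided by Theorem 3.1 has locally the same distance as the given one. By the Myers–Steenrod theorem, the two are isometric. ∎

**Proof of Theorem 3.2.** Use the Killing frame $X_a(x)=ax$. For a unit imaginary $a$, the unit-speed geodesic from $y$ with velocity $ay$ is $x(t)=(\cos t+a\sin t)y$. By alternativity, $\dot x(t)=ax(t)$ and $x(t)\bar y=\cos t+a\sin t$. Hence (3.2) equals $\theta_x\nabla_xd_g(x,y)$.

If the diameter is at most $\pi/2$, then the minor arc between two points of $\Omega$ lies in the closed hemisphere centered at any $y\in\Omega$. The function $d_g(\cdot,y)$ is convex along that arc. The proof of Theorem 3.1(ii) therefore gives (2.1) and (M).

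If $d_g(x,y)>\pi/2$ for some $x,y\in\Omega$, consider a short arc through $x$ orthogonal to the geodesic to $y$. Along it, $d_g(\cdot,y)$ has second derivative $\cot d_g(x,y)<0$ at $x$. The inequality in (S.7) then fails.

Finally, let $R_P=R_Q$ on $\Omega$ and put $\sigma=P-Q$. The Lipschitz function $\int d_g(\cdot,y)\,d\sigma(y)$ has zero gradient almost everywhere on $\Omega$, so it is constant there. Thus $\iint d_g\,d\sigma\,d\sigma=0$. Lyons (2020) proved that this forces $P=Q$ for probability measures on a subset of a sphere containing at most one antipodal pair. ∎

**Proof of Theorem 3.3.** The differential of $V_x$ at $0$ is a linear isometry, which we denote by $\theta_x^{-1}$. Fix $x\ne z$. Let $w_z$ and $w_x$ be the initial and final unit velocities of the minimizing geodesic from $z$ to $x$. Put
$$F(y)=\big(\nabla_xd_g(x,y),\nabla_zd_g(z,y)\big).$$
Letting $y\to x$ or $y\to z$ shows that $\overline{C_F}$ contains all pairs $(v,-w_z)$ and $(w_x,v)$, with $v$ a unit vector in the relevant tangent space. In particular, it contains $\pm(w_x,w_z)$, hence $0$.

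Fix $u\in\mathcal B$. By assumption, $\zeta_t=(V_x(tu),V_z(tu))\notin C_F$ for $0<t<1$. Choose unit vectors $b_t$ such that $\langle b_t,c-\zeta_t\rangle\ge0$ for all $c\in\overline{C_F}$. Taking $c=0$ gives $\langle b_t,\zeta_t\rangle\le0$.

Any limit point $(b_1,b_2)$ of $b_t$ as $t\to0$ defines a linear form that is nonnegative on $\overline{C_F}$. Testing it on the pairs above gives
$$\|b_1\|\le-\langle b_2,w_z\rangle\le\|b_2\|\le\langle b_1,w_x\rangle\le\|b_1\|.$$
Hence $b_t\to(w_x,-w_z)/\sqrt2$. Dividing $\langle b_t,\zeta_t\rangle\le0$ by $t$ and letting $t\to0$, we obtain $\langle\theta_xw_x-\theta_zw_z,u\rangle\le0$. Since $u$ is arbitrary, (S.3) holds, and Lemma S.2.2 applies. ∎

### S.3. Proof for Section 4

Extreme quantiles play here the role that Busemann functions play in splitting theorems (Cheeger and Gromoll (1971)).

**Proof of Theorem 4.1.** The Euclidean kernel satisfies (2.1) and (M) by the convexity argument in the proof of Theorem 3.1(ii). It satisfies (E) because spatial quantiles exist (Chaudhuri (1996)). This gives sufficiency.

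For necessity, let $P$ be as in (E) and fix a unit vector $a$. Let $q_j$ be the $(1-1/j)a$-quantile of $P$. Then
$$\int\|S(q_j,y)-a\|^2\,dP(y)=2-2\langle R_P(q_j),a\rangle=2/j.$$
Along a subsequence, $S(y,q_j)\to-a$ for all $y$ in a set $D$ of full $P$-measure. This set is dense. Taking $y=q_j$ in (S.2), we get
$$\rho(z,q_j)-\rho(x,q_j)\to-\langle L(z,x),a\rangle\qquad\text{for }x,z\in D.$$
The left-hand sides sum to zero around any triangle, so
$$\langle L(x,y)+L(y,z)+L(z,x),a\rangle=0\qquad\text{for }x,y,z\in D.$$
Since $L$ is continuous on $\Omega\times\Omega$, this holds for all triples. Since $a$ is arbitrary, $L(x,y)+L(y,z)+L(z,x)=0$.

Fix $o\in\Omega$ and put $\phi=L(\cdot,o)$. Then $L(x,y)=\phi(x)-\phi(y)$, which gives (4.1) and the formula for $\rho$. The map $\phi$ is continuous and one-to-one, hence a homeomorphism onto an open subset of $\mathbb R^k$.

It remains to show that $\phi$ is onto. The image of $P$ under $\phi$ is nonatomic and is not concentrated on a line. Its Euclidean spatial rank function $\tilde R$ is therefore the gradient of a strictly convex function and maps $\mathbb R^k$ injectively into $\mathcal B$. Also $R_P=\tilde R\circ\phi$. Given $w\in\mathbb R^k$, condition (E) provides $x$ with $R_P(x)=\tilde R(w)$. Thus $w=\phi(x)$. ∎

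### S.4. Proof for Section 5

In smooth coordinates, $\exp_x^{-1}(y)=y-x+O(\|y-x\|^2)$. Isotropy is thus equivalent to

$$S(x,y)-\frac{\theta_y(x-y)}{\|\theta_y(x-y)\|}\to0\quad\text{as }\|x-y\|\to0,\text{ uniformly on compact sets.}\tag{S.8}$$

**Proof of Theorem 5.1.** (i) By (2.1), signs are transitive. Indeed, if $S(x,z)=S(z,y)=a$, then $x\ne y$ by antisymmetry, and $\langle a,S(x,y)\rangle\ge1$, so that $S(x,y)=a$. It therefore suffices to treat a short, injective piece of $\gamma$ inside a coordinate patch.

Fix a small $\delta>0$ and let $x_0=\gamma(s)$. By (S.1), we can choose successively $x_{j+1}$ with $\|x_{j+1}-x_j\|=\delta$ and $S(x_{j+1},x_j)=a$. By transitivity, $S(x_j,x_0)=a$ for $j\ge1$.

Let $Y$ be $X_a$ divided by its coordinate norm. By (S.8), $x_{j+1}=x_j+\delta Y(x_j)+o(\delta)$, uniformly on compact sets. By Gronwall's inequality, these Euler polygons converge as $\delta\to0$ to the integral curve of $Y$ from $x_0$, which is a reparametrization of $\gamma$. Continuity of $S$ off the diagonal gives the claim.

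(ii) Let $\mathrm e_y(v)$ be the time-one flow of $X_v$ from $y$. Its differential at $v=0$ is $\theta_y^{-1}$. It therefore has a local inverse $\Lambda(\cdot,y)$, which is jointly smooth near $(p,p)$. The bearing kernel is $S=\Lambda/\|\Lambda\|$. Reversing the flow gives $\Lambda(y,x)=-\Lambda(x,y)$. Also $\Lambda(x,y)=\theta_y(x-y)+O(\|x-y\|^2)$, which gives (S.8).

It remains to check the inequality in (2.1). For $y$ near $p$ and small $v,w$, put
$$E_y(v,w)=\Lambda\big(\mathrm e_{\mathrm e_y(w)}(v),y\big)-v-w.$$
This smooth function vanishes when $v$ and $w$ are linearly dependent. In particular $E_y(\cdot,0)=0$, so $\|\partial_vE_y(v,w)\|\le C\|w\|$, with $C$ uniform in $y$. Comparing $v$ with its orthogonal projection on $\mathbb Rw$, we obtain

$$\|E_y(v,w)\|\le C\|v\wedge w\|,\tag{S.9}$$

where $\|v\wedge w\|$ is the area of the parallelogram spanned by $v$ and $w$.

Choose $V$ so small that (S.9) applies to all values of $\Lambda$ on $V\times V$, and that $C\|\Lambda\|<1$ there. For distinct $x,y,z\in V$, put $v=\Lambda(x,z)$, $w=\Lambda(z,y)$ and $E=E_y(v,w)$. Then $\Lambda(x,y)=v+w+E$, and we must prove that
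$$\angle(v,v+w+E)\le\angle(v,w).$$
This is clear if $v$ and $w$ are dependent. Otherwise, let $\beta=\angle(v+w,w)$. Since $\|v\wedge w\|=\|v+w\|\|w\|\sin\beta$, (S.9) gives $\|E\|<\|v+w\|\sin\beta$. Hence $\angle(v+w,v+w+E)\le\beta$, and
$$\angle(v,v+w+E)\le\angle(v,v+w)+\beta=\angle(v,w).$$

(iii) In coordinates, write $x-y=r\omega$ with $\|\omega\|=1$. Then $S$ is a smooth function of $(x,r,\omega)$ up to $r=0$, and
$$K(x,y):=\sum_{i=1}^k\big(X_{e_i}S_i(\cdot,y)\big)(x)=\frac{\kappa(x,r,\omega)}{r},\qquad\kappa(x,0,\omega)=\frac{k-1}{\|\theta_x\omega\|},$$
with $\kappa$ smooth. Since $k\ge2$, these derivatives are also distributional derivatives.

Taylor expansion in $r$ expands $K$ in homogeneous terms of degrees $-1,0,1,\dots$. So $K$ is the kernel of a classical pseudodifferential operator $T$ of order $1-k$; see Hsiao and Wendland (2008), Section 7.1. Its principal symbol is the Fourier transform of $v\mapsto(k-1)/\|\theta_xv\|$, which is positive. Thus $T$ is elliptic. With $s=(1-k)/2$, Gårding's inequality gives constants $c,C>0$ such that

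$$c\|f\|_{H^s}^2\le\langle Tf,f\rangle+C\|f\|^2_{H^{s-1/2}}\tag{S.10}$$

for all real smooth $f$ supported in a fixed compact neighborhood of $p$.

Suppose that the claim fails on neighborhoods $V_j$ shrinking to $p$. Then there are nonzero signed measures $f_j$, compactly supported in $V_j$, with $Tf_j=0$ on $V_j$. By elliptic regularity, they are smooth functions. Normalize them by $\|f_j\|_{H^s}=1$. By (S.10), their $H^{s-1/2}$ norms stay bounded away from zero. By Rellich's theorem, a subsequence converges in $H^{s-1/2}$ to a nonzero element of $H^s$ supported at $p$. No such element exists, since $s>-k/2$. ∎

### S.5. Proofs for Section 6

**Proof of Theorem 6.1.** Let $\phi$ be given by Theorem 4.1.

*Step 1: $\phi$ is a conformal diffeomorphism.* Fix $p\in\Omega$. By Theorem 5.1(i), $S=\Lambda/\|\Lambda\|$ near $(p,p)$. Choose nearby points $y_1,y_2$ with $S(p,y_i)=e_i$. Let $\Pi_i(x)$ be the orthogonal projection onto $S(x,y_i)^\perp$, which is smooth near $p$. By (4.1), $\Pi_i(x)\{\phi(x)-\phi(y_i)\}=0$. Hence
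$$\phi(x)=\{\Pi_1(x)+\Pi_2(x)\}^{-1}\{\Pi_1(x)\phi(y_1)+\Pi_2(x)\phi(y_2)\}$$
is smooth near $p$.

The map $\phi$ sends a rhumb line with bearing $a$ into a line parallel to $a$. Every vector is therefore an eigenvector of $d\phi_p\,\theta_p^{-1}$, so that $d\phi_p=\lambda\theta_p$ for a scalar $\lambda$. The map $S(\cdot,y_1)=\Lambda(\cdot,y_1)/\|\Lambda(\cdot,y_1)\|$ has rank $k-1\ge1$ at $p$, and it factors smoothly through $\phi$. Thus $\lambda\ne0$.

*Step 2: $M\setminus\Omega$ is a point.* Let $f=\phi^{-1}$, and write $f^*g=\mu^2\|dw\|^2$ with $\mu>0$. Then $\int_{\mathbb R^k}\mu^k\le\operatorname{vol}(M)<\infty$. Let $B_r$ be the centered Euclidean ball of radius $r$. Apply Morrey's inequality, with exponent $k$, on the $(k-1)$-dimensional sphere $\partial B_r$ to the functions $d_g(f(\cdot),x)$. This gives
$$\{\operatorname{diam}f(\partial B_r)\}^k\le Cr\int_{\partial B_r}\mu^k,$$
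with $C$ depending only on $k$. Hence $\int_1^\infty\{\operatorname{diam}f(\partial B_r)\}^k\,dr/r<\infty$. By compactness of $M$, there are radii $r_j\to\infty$ such that $f(\partial B_{r_j})$ shrinks to a point $q\in M$.

For small $\varepsilon$, the complement in $M$ of the closed geodesic $\varepsilon$-ball around $q$ is connected and meets $f(B_1)$. For $j$ large, it avoids $f(\partial B_{r_j})$, which is the boundary of $f(B_{r_j})$. It is therefore contained in $f(B_{r_j})$. Thus $M\setminus\{q\}\subset\Omega$, and equality holds because $\Omega$ is not compact.

*Step 3: extension.* Fix $m\in\mathcal S^k$. The map $F=\pi_m^{-1}\circ\phi$ extends to a homeomorphism of the one-point compactifications $M$ and $\mathcal S^k$, with $F(q)=-m$.

The metric $g$ is conformally flat near $q$. For $k=2$, this is the existence of isothermal coordinates. For $k\ge3$, the Weyl tensor (the Cotton tensor if $k=3$) vanishes on $\Omega$, hence also at $q$, and the Weyl–Schouten theorem applies.

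In conformal charts around $q$ and $-m$, the map $F$ is a bounded injective conformal map of a punctured ball. It extends conformally across the center, by Liouville's theorem if $k\ge3$ and by Riemann's removable singularity theorem if $k=2$.

If $M=\mathcal S^k$, take $m=-q$. Then $\phi\circ\pi_m^{-1}$ is a conformal diffeomorphism of $\mathbb R^k$, hence a similarity. This gives $S=OS_m$. ∎

**Proof of Theorem 6.2.** Use the conformal coordinate $w=\pi_m(x)$. In this coordinate, $\theta_w$ is a positive multiple of an orthogonal matrix $U_w$ that depends continuously on $w$. For unit $v$, we have $S(w+tv,w)\to U_wv$ as $t\downarrow0$. Equivariance thus gives $U_{Ow}O=OU_w$ for all orthogonal $k\times k$ matrices $O$.

In particular, $U_0=\pm I$. Replacing $S$ with $-S$ if needed, we assume that $U_0=I$. Let $w\ne0$, and let $v$ be a unit vector orthogonal to $w$. The reflection $I-2vv^\top$ fixes $tw$ for $t\in[0,1]$, so it commutes with $U_{tw}$. Hence $U_{tw}v=\pm v$, and the sign is positive by continuity in $t$. Orthogonality then gives $U_{tw}w=\pm w$, and again the sign is positive.

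Thus $U_w=I$ for all $w$. Rhumb lines are therefore straight lines in the stereographic coordinate, and Theorem 5.1(i) gives $S=S_m$. ∎
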